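# A Short Convergence Proof for Differentially Private Gradient Tracking with Compressed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main convergence theorem of Xie, Yi, Wang, Cao, and Ren for differentially private gradient tracking with compressed communication. The original argument derives four coupled error recursions and then solves a system of inequalities for the weights of a Lyapunov function. We measure disagreement by the quadratic form of the graph Laplacian. A single scalar inequality, applied once to the states and once to the trackers, then replaces that system. It yields the $\mathcal O(1/T)$ bound for smooth nonconvex costs, with the original constants and on the whole original parameter range. It also yields linear convergence to a neighborhood of the optimal value under the Polyak–Łojasiewicz condition. The admissible stepsize is linear, rather than cubic, in the spectral gap, and the noise floor is smaller by a factor of at least the number of agents.

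## I. Introduction

In distributed optimization, $n$ agents exchange messages along the edges of a graph in order to solve

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where only agent $i$ knows the possibly nonconvex function $f_i$.

Gradient tracking solves (1) with a constant stepsize, but its messages consume bandwidth and reveal information about the $f_i$. Ding *et al.* [2] masked the messages with decaying Laplace noise, and Liao *et al.* [3] compressed them. Xie *et al.* [1] combined the two mechanisms in an algorithm called PGTC. Their main theorem [1, Theorem 1] states that PGTC approaches a neighborhood of stationarity at the rate $\mathcal O(1/T)$. A companion result [1, Theorem 2] gives a linear rate under the Polyak–Łojasiewicz (P–L) condition.

The proof in [1] follows the analysis of BEER by Zhao *et al.* [4]. It bounds two consensus errors and two compression errors in terms of one another, and then finds four weights that satisfy five linear inequalities. Xu *et al.* [5] analyzed the noiseless algorithm, also on directed graphs, with a Lyapunov function built from the same four errors. These are the closest proofs that we know, and all three require a stepsize of the order of the cube of the spectral gap. Recent work obtains a modular analysis [6] or a better dependence on the network [7], but for different algorithms.

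Much of the coupling has one cause. The increment of the state drives both the compression error and the tracking error, and estimating this increment brings all the other errors back in. In our proof the increment is never estimated. A gossip step is an inexact gradient step on the Laplacian quadratic form, so the squared increment appears with a *negative* sign and pays for both of its effects.

The ingredients have precedents. The gradient interpretation of gossip is classical; see Yuan *et al.* [8] and, with compression, Zhang *et al.* [9]. Keeping the negative squared step in a descent inequality is the device of PAGE [10], and EF21 [11] uses it to absorb a compression error. Koloskova *et al.* [12] treated compressed gossip as a block with its own Lyapunov function. For average consensus, Zhang *et al.* [13] showed that the mixing parameter need not depend on the spectral gap. Input–output views of gradient tracking appear in [14], [15]. Our contribution is to apply the device of [10], [11] to the Laplacian form inside the tracking loop. The results are as follows.

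1. We prove one inequality for noisy compressed gossip with an arbitrary input (Lemma 1). Two copies of it and the usual descent inequality give the sublinear and linear rates (Theorems 1 and 2). No result from the literature is used in these proofs.
2. We recover [1, Theorem 1] exactly as stated (Corollary 1), and the linear rate of [1] with a smaller floor (Corollary 2).
3. The same proof enlarges the stepsize range from cubic to linear order in the spectral gap.

Section II lists the assumptions. Section III describes the algorithm and states the results, and Section IV concludes. The convergence proof is in Appendices A–C. Appendix D only compares our constants with those of [1].

*Notations:* For $\mathbf z\in\mathbb R^{nd}$ with blocks $z_1,\dots,z_n\in\mathbb R^d$, put $\bar z=\frac1n\sum_iz_i$ and $\bar{\mathbf z}=\mathbf 1_n\otimes\bar z$. The orthogonal projection $\mathbf z\mapsto\mathbf z-\bar{\mathbf z}$ is $\mathbf K$, so that $\|\mathbf z\|^2=n\|\bar z\|^2+\|\mathbf{Kz}\|^2$. Norms are Euclidean, $\|\mathbf z\|_{\mathbf A}^2=\mathbf z^\top\mathbf{Az}$, and $\preceq$ is the positive semidefinite order. A vector with law $\mathrm{Lap}_d(\theta)$ has independent Laplace coordinates of mean zero and variance $2\theta^2$.

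## II. Preliminaries and Problem Formulation

The assumptions and their numbering are those of [1].

### A. Standard Assumptions

**Assumption 1.** Every gradient $\nabla f_i$ is Lipschitz with constant $L_f>0$.

**Assumption 2.** The optimal value $f^*$ of (1) is finite.

**Assumption 3 (P–L condition).** For some $\nu>0$ and all $x$, we have $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$.

Only the linear rate uses Assumption 3.

### B. Communication Graph

**Assumption 4.** The weighted graph is undirected and connected, and its adjacency matrix $W$ is doubly stochastic.

Thus $W$ is symmetric, as is also used in [1, Lemmas 3 and 5]. Its eigenvalues lie in $[-1,1]$, and the eigenvalue $1$ is simple. Fix any $\rho\in(0,1]$ such that

$$\rho\mathbf K\preceq(I_n-W)\otimes I_d\preceq2\mathbf K.\tag{2}$$

In [1], $\rho$ is one minus the spectral radius of $W-\frac1n\mathbf 1_n\mathbf 1_n^\top$, and it has to be positive for the stepsizes there to be positive. This choice satisfies (2).

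### C. Compression Method

**Assumption 5.** There are $r>0$ and $\varphi\in(0,1]$ such that the random map $C:\mathbb R^d\to\mathbb R^d$ obeys

$$\mathbb E\|C(x)/r-x\|^2\le(1-\varphi)\|x\|^2\quad\text{for all }x.\tag{3}$$

Put $r_0=2r^2(1-\varphi)+2(1-r)^2$. For $0<\alpha<1/r$,

$$\mathbb E\|C(x)-x\|^2\le r_0\|x\|^2,\qquad \mathbb E\|x-\alpha C(x)\|^2\le(1-\alpha r\varphi)\|x\|^2.\tag{4}$$

The first bound follows from $C(x)-x=r(C(x)/r-x)+(r-1)x$. The second follows from $x-\alpha C(x)=(1-\alpha r)x+\alpha r(x-C(x)/r)$ and convexity of $\|\cdot\|^2$. On stacked vectors $C$ acts blockwise, and (4) remains valid.

## III. Private Gradient Tracking with Compressed Communication

### A. Algorithm Description

PGTC has a mixing parameter $\gamma>0$, a stepsize $\eta>0$, and memory parameters $\alpha_x,\alpha_y\in(0,1/r)$. Put

$$\mathbf A=\gamma(I_n-W)\otimes I_d,\qquad\mu=\gamma\rho,\qquad\varphi_1=r\varphi\min\{\alpha_x,\alpha_y\}\in(0,1).$$

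By (2), the nonzero eigenvalues of $\mathbf A$ lie in $[\mu,2\gamma]$, and

$$\mu\|\mathbf{Kz}\|^2\le\|\mathbf z\|_{\mathbf A}^2\le2\gamma\|\mathbf{Kz}\|^2,\qquad\|\mathbf{Az}\|^2\ge\mu\|\mathbf z\|_{\mathbf A}^2.\tag{5}$$

In [1, Algorithm 1], the stacked states $\mathbf x_k$ and trackers $\mathbf y_k$ obey the same recursion. For $z\in\{x,y\}$,

$$\begin{aligned}
\mathbf z_k^a&=\mathbf z_k+\xi_{z,k},&\hat{\mathbf z}_k&=\mathbf z_k^c+C(\mathbf z_k^a-\mathbf z_k^c),\\
\mathbf z_{k+1}&=\mathbf z_k^a-\mathbf A\hat{\mathbf z}_k+\mathbf u_{z,k},\qquad&\mathbf z_{k+1}^c&=(1-\alpha_z)\mathbf z_k^c+\alpha_z\hat{\mathbf z}_k.
\end{aligned}\tag{6}$$

Only the inputs differ. With $\mathbf g_k$ the stack of the gradients $\nabla f_i(x_{i,k})$, they are

$$\mathbf u_{x,k}=-\eta\mathbf y_k,\qquad\mathbf u_{y,k}=\mathbf g_{k+1}-\mathbf g_k.\tag{7}$$

The starting point $\mathbf x_0$ is arbitrary, $\mathbf y_0=\mathbf g_0$, and $\mathbf x_0^c=\mathbf y_0^c=\mathbf 0$. Block $i$ of $\xi_{z,k}$ has law $\mathrm{Lap}_d(s_{z,i}q_i^k)$, where $s_{z,i}>0$ and $0<q_i<1$. Each noise block and each call of $C$ uses fresh independent randomness. By induction on $k$, all iterates have finite second moments.

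Let $\bar s=\max_{z,i}s_{z,i}$ and $\bar q=\max_iq_i$, so that $\mathbb E\|\xi_{z,k}\|^2\le2nd\bar s^2\bar q^{2k}$. By independence, the noise accumulated in the average tracker satisfies

$$D_k:=\mathbb E\Big\|\sum_{t<k}\bar\xi_{y,t}\Big\|^2\le D_\infty:=\frac1{n^2}\mathbb E\Big\|\sum_{t=0}^\infty\xi_{y,t}\Big\|^2\le\frac{2d\bar s^2}{n(1-\bar q^2)}.\tag{8}$$

### B. Convergence Analysis

We require only

$$\gamma\le\frac{\varphi_1}{16\sqrt{1+r_0}},\qquad\eta\le\frac{\mu}{6L_f}.\tag{9}$$

Under (9), each of the following three intervals is nonempty. Fix any weights $\beta,\omega,c$ in them:

$$\frac{32\gamma^2r_0}{\varphi_1}\le\beta\le\frac{\varphi_1}8,\qquad\frac{4\eta^2}{\mu^2}\le\omega\le\frac1{8L_f^2},\qquad\frac{4\eta L_f^2}{n\mu^2}\le c\le\frac1{8n\eta}.\tag{10}$$

To the recursion (6) we attach the energy

$$\Phi_{z,k}=\mathbb E\|\mathbf z_k\|_{\mathbf A}^2+\beta\,\mathbb E\|\mathbf z_k-\mathbf z_k^c\|^2\ \ge\ \mu\,\mathbb E\|\mathbf{Kz}_k\|^2.\tag{11}$$

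The next lemma does not involve the cost functions.

**Lemma 1.** *Suppose that Assumptions 4–5 and the bounds on $\gamma$ and $\beta$ in (9)–(10) hold. For any square-integrable input that does not depend on future randomness, the recursion (6) satisfies*

$$\Phi_{z,k+1}\le(1-\mu)\Phi_{z,k}-\tfrac14\mathbb E\|\mathbf z_{k+1}-\mathbf z_k\|^2+2\mathbb E\|\mathbf u_{z,k}\|^2+\mathbb E\|\xi_{z,k}\|^2.\tag{12}$$

*Proof.* See Appendix A.

Now define

$$\Psi_k=\Phi_{x,k}+\omega\Phi_{y,k},\qquad U_k=\mathbb Ef(\bar x_k)-f^*+c\Psi_k,\qquad b=2ndc(1+\omega)+\frac{dL_f}n.$$

**Lemma 2.** *Under Assumptions 1–2 and 4–5 and conditions (9)–(10), PGTC satisfies*

$$U_{k+1}\le U_k-\frac\eta2\mathbb E\|\nabla f(\bar x_k)\|^2-\frac{c\mu}4\Psi_k+b\bar s^2\bar q^{2k}+\eta D_k.\tag{13}$$

*Proof.* See Appendix B.

Both convergence results follow directly from (13).

**Theorem 1.** *Under the hypotheses of Lemma 2, for every $T\ge1$,*

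$$\frac1T\sum_{k=0}^T\Big(\mathbb E\|\nabla f(\bar x_k)\|^2+\frac{c\mu^2}{2\eta}\mathbb E\|\mathbf x_k-\bar{\mathbf x}_k\|^2\Big)\le\frac2{\eta T}\Big(U_0+\frac{b\bar s^2}{1-\bar q^2}\Big)+2D_\infty.\tag{14}$$

**Theorem 2.** *Suppose that Assumption 3 also holds, and let $\kappa_0=\min\{\eta\nu,\mu/4\}$. Then*

$$U_{k+1}\le(1-\kappa_0)U_k+b\bar s^2\bar q^{2k}+\eta D_k.\tag{15}$$

*Consequently, for $0<\kappa<\min\{\kappa_0,1-\bar q^2\}$,*

$$U_k\le(1-\kappa)^k\Big(U_0+\frac{b\bar s^2}{1-\kappa-\bar q^2}\Big)+\frac{\eta D_\infty}{\kappa_0}.\tag{16}$$

*Proofs.* See Appendix C.

**Remark 1.** For fixed $r_0$, condition (9) allows $\gamma$ of order $\varphi_1$ and $\eta$ of order $\rho\varphi_1/L_f$. The corresponding orders in [1] are at most $\rho\varphi_1$ and $\rho^3\varphi_1/L_f$.

### C. The Results of Xie et al.

The parameters in [1] are

$$\gamma=\zeta\rho\varphi_1,\qquad\eta=\zeta\gamma\rho^2/L_f,\tag{17}$$

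with $0<\zeta\le\bar\zeta_1$ in general and $0<\zeta\le\bar\zeta_2$ under the P–L condition. The thresholds are explicit minima, given in [1, Appendices B and C]. In both cases their second, third, and fourth entries give

$$1860L_f\zeta\le n,\qquad18n\zeta\le L_f,\qquad72nr_0\zeta\le L_f,\qquad(576+1024r_0)\zeta\le1.$$

The threshold $\bar\zeta_2$ also gives $2\nu\zeta\le L_f$. We need only the weaker conditions

$$16L_f\zeta\le n,\qquad8n(1+r_0)\zeta\le L_f,\qquad16(1+r_0)\zeta\le1.\tag{18}$$

With the weights chosen in [1, Appendix B], the Lyapunov function of that paper is

$$\begin{aligned}V_k={}&\mathbb Ef(\bar x_k)-f^*+\frac12\mathbb E\|\mathbf{Kx}_k\|^2+\frac{L_f}n\mathbb E\|\mathbf x_k^a-\mathbf x_k^c\|^2\\&+\frac{\zeta\rho^2}{nL_f}\Big(\mathbb E\|\mathbf{Ky}_k\|^2+\mathbb E\|\mathbf y_k^a-\mathbf y_k^c\|^2\Big).\end{aligned}$$

The last weight is printed in [1] both with and without the factor $\rho^2$. Our comparison holds for either version. The noise constant $b_1$ of [1] is a sum of positive terms, two of which show that

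$$b_1\ge\frac{9nd(1-\mu)^2}\mu+\frac{32dL_f}{\varphi_1}\ge\frac{nd}\gamma+dL_f.\tag{19}$$

**Corollary 1 ([1, Theorem 1]).** *Suppose that Assumptions 1–2 and 4–5 and (17)–(18) hold. Let $M_1=V_0+b_1\bar s^2/(1-\bar q^2)$. For every $T\ge1$,*

$$\frac1T\sum_{k=0}^T\Big(\mathbb E\|\nabla f(\bar x_k)\|^2+\mathbb E\|\mathbf x_k-\bar{\mathbf x}_k\|^2\Big)\le\frac{4M_1}{\eta T}+\frac4n\mathbb E\Big\|\sum_{t=0}^\infty\xi_{y,t}\Big\|^2.$$

*Moreover, the coefficients $4$ and $4/n$ can be replaced by $2$ and $2/n^2$.*

**Corollary 2.** *Suppose in addition that Assumption 3 holds and $2\nu\zeta\le L_f$. Let $0<\kappa<\min\{\eta\nu/2,1-\bar q^2\}$ and $R=4d\bar s^2/(n\nu(1-\bar q^2))$. Then*

$$\mathbb Ef(\bar x_k)-f^*\le(1-\kappa)^k\Big(V_0+\frac{b_1\bar s^2}{1-\kappa-\bar q^2}\Big)+R,\qquad V_k\le R+\mathcal O\big((1-\kappa)^k\big).$$

*Proofs.* See Appendix D.

**Remark 2.** The rate in Corollary 2 is that of [1, Corollary 2], and the floor $R$ is $n$ times smaller. Theorem 2 of [1] is phrased as a one-step inequality for the auxiliary function $V_k$. We do not reprove that inequality. Its role is taken by (15), which holds for $U_k$ with coefficients that are no worse. The optimality gap keeps the prefactor of [1], whereas our bound on all of $V_k$ has a different prefactor.

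### D. Proof Sketch

The proof consists of three absorptions, one for each interval in (10). First, the negative squared increment from the Laplacian form absorbs the growth of the compression error, which gives Lemma 1. Second, the tracker's input is at most $L_f\|\mathbf x_{k+1}-\mathbf x_k\|$ in norm, so the negative increment that remains in (12) absorbs it. Apart from noise, the only term then left is a multiple of $\|\bar y_k\|^2$. Third, the negative squared step in the descent inequality for $f$ absorbs this term.

## IV. Conclusion

Measuring disagreement by the Laplacian form reduces the convergence analysis of PGTC to one gossip inequality, used twice. This proves the main theorem of [1] with a wider stepsize range and a smaller noise floor. The privacy results and the primal–dual algorithm of [1] are separate statements and are not treated here. Our argument uses the symmetry of $W$, so directed graphs would need a different energy.

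## Appendix A: The Proof of Lemma 1

Drop the subscripts $z$ and $k$, and mark time $k+1$ by a superscript $+$. Put

$$\sigma=\mathbf z^a-\mathbf z^c,\qquad\mathbf e=\hat{\mathbf z}-\mathbf z^a=C(\sigma)-\sigma,\qquad\delta=\mathbf z^+-\mathbf z^a.$$

**(a) Laplacian form.** By (6), $\mathbf{Az}^a+\delta=\mathbf u-\mathbf{Ae}$. Expand $\|\mathbf z^a+\delta\|_{\mathbf A}^2$ and use $2\langle\mathbf{Az}^a,\delta\rangle=\|\mathbf{Az}^a+\delta\|^2-\|\mathbf{Az}^a\|^2-\|\delta\|^2$. This gives the identity

$$\|\mathbf z^+\|_{\mathbf A}^2=\|\mathbf z^a\|_{\mathbf A}^2-\|\mathbf{Az}^a\|^2-\|\delta\|^2+\|\delta\|_{\mathbf A}^2+\|\mathbf u-\mathbf{Ae}\|^2.$$

The last term is at most $2\|\mathbf u\|^2+8\gamma^2\|\mathbf e\|^2$. Hence, by (4) and (5),

$$\mathbb E\|\mathbf z^+\|_{\mathbf A}^2\le(1-\mu)\mathbb E\|\mathbf z^a\|_{\mathbf A}^2-(1-2\gamma)\mathbb E\|\delta\|^2+8\gamma^2r_0\mathbb E\|\sigma\|^2+2\mathbb E\|\mathbf u\|^2.\tag{20}$$

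**(b) Compression memory.** By (6), $\mathbf z^+-(\mathbf z^c)^+=(\sigma-\alpha C(\sigma))+\delta$. Apply $\|v+w\|^2\le\|v\|^2/(1-p)+\|w\|^2/p$ with $p=\varphi_1/2$. From (4) and $(1-2p)/(1-p)\le1-p$, we get

$$\mathbb E\|\mathbf z^+-(\mathbf z^c)^+\|^2\le\Big(1-\frac{\varphi_1}2\Big)\mathbb E\|\sigma\|^2+\frac2{\varphi_1}\mathbb E\|\delta\|^2.\tag{21}$$

Add $\beta$ times (21) to (20). Conditions (9)–(10) give $8\gamma^2r_0\le\beta\varphi_1/4$, $\mu\le\varphi_1/4$, and $2\gamma+2\beta/\varphi_1\le1/2$. Therefore

$$\Phi^+\le(1-\mu)\big(\mathbb E\|\mathbf z^a\|_{\mathbf A}^2+\beta\mathbb E\|\sigma\|^2\big)-\tfrac12\mathbb E\|\delta\|^2+2\mathbb E\|\mathbf u\|^2.\tag{22}$$

**(c) Noise.** The vector $\xi$ has mean zero and is independent of $(\mathbf z,\mathbf z^c)$. Since $2\gamma+\beta\le1/2$,

$$\mathbb E\|\mathbf z^a\|_{\mathbf A}^2+\beta\mathbb E\|\sigma\|^2=\Phi+\mathbb E\|\xi\|_{\mathbf A}^2+\beta\mathbb E\|\xi\|^2\le\Phi+\tfrac12\mathbb E\|\xi\|^2.$$

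Also $\mathbf z^+-\mathbf z=\delta+\xi$, so $-\frac12\|\delta\|^2\le-\frac14\|\mathbf z^+-\mathbf z\|^2+\frac12\|\xi\|^2$. Substituting these two bounds into (22) proves (12). ∎

## Appendix B: The Proof of Lemma 2

**(a) Disagreement.** By (7), (10), (11), and Assumption 1, the two inputs satisfy

$$\begin{aligned}
2\mathbb E\|\mathbf u_{x,k}\|^2&=2n\eta^2\mathbb E\|\bar y_k\|^2+2\eta^2\mathbb E\|\mathbf{Ky}_k\|^2\le2n\eta^2\mathbb E\|\bar y_k\|^2+\frac\mu2\omega\Phi_{y,k},\\
2\omega\mathbb E\|\mathbf u_{y,k}\|^2&\le2\omega L_f^2\mathbb E\|\mathbf x_{k+1}-\mathbf x_k\|^2\le\tfrac14\mathbb E\|\mathbf x_{k+1}-\mathbf x_k\|^2.
\end{aligned}$$

Add (12) for $z=x$ to $\omega$ times (12) for $z=y$. The increment of $\mathbf x$ cancels, and we discard the negative term containing the increment of $\mathbf y$. Thus

$$\Psi_{k+1}\le\Big(1-\frac\mu2\Big)\Psi_k+2n\eta^2\mathbb E\|\bar y_k\|^2+2nd(1+\omega)\bar s^2\bar q^{2k}.\tag{23}$$

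**(b) Average.** Vectors in the range of $\mathbf A$ have average zero. So (6), (7), and $\mathbf y_0=\mathbf g_0$ give

$$\bar x_{k+1}=\bar x_k-\eta\bar y_k+\bar\xi_{x,k},\qquad\bar y_k=\bar g_k+\sum_{t<k}\bar\xi_{y,t}.$$

Assumption 1 and Jensen's inequality give $\|\bar g_k-\nabla f(\bar x_k)\|^2\le\frac{L_f^2}n\|\mathbf{Kx}_k\|^2$. With (11), this yields

$$\mathbb E\|\bar y_k-\nabla f(\bar x_k)\|^2\le\frac{2L_f^2}{n\mu}\Psi_k+2D_k.\tag{24}$$

The function $f$ is $L_f$-smooth, and $\bar\xi_{x,k}$ is centered and independent of $(\mathbf x_k,\mathbf y_k)$. Hence

$$\mathbb Ef(\bar x_{k+1})\le\mathbb Ef(\bar x_k)-\eta\mathbb E\langle\nabla f(\bar x_k),\bar y_k\rangle+\frac{L_f\eta^2}2\mathbb E\|\bar y_k\|^2+\frac{L_f}2\mathbb E\|\bar\xi_{x,k}\|^2.$$

Now use $-2\langle v,w\rangle=\|v-w\|^2-\|v\|^2-\|w\|^2$ together with (24), $\eta L_f\le1/2$, and $\mathbb E\|\bar\xi_{x,k}\|^2\le2d\bar s^2\bar q^{2k}/n$. We obtain

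$$\begin{aligned}\mathbb Ef(\bar x_{k+1})\le{}&\mathbb Ef(\bar x_k)-\frac\eta2\mathbb E\|\nabla f(\bar x_k)\|^2-\frac\eta4\mathbb E\|\bar y_k\|^2\\&+\frac{\eta L_f^2}{n\mu}\Psi_k+\eta D_k+\frac{dL_f}n\bar s^2\bar q^{2k}.\end{aligned}\tag{25}$$

Add $c$ times (23) to (25). The two bounds on $c$ in (10) say exactly that $2cn\eta^2\le\eta/4$ and $\eta L_f^2/(n\mu)\le c\mu/4$. This proves (13). ∎

## Appendix C: The Proofs of Theorems 1 and 2

Sum (13) over $k=0,\dots,T$. We have $U_{T+1}\ge0$, and $\Psi_k\ge\mu\mathbb E\|\mathbf{Kx}_k\|^2$ by (11). Since $D_0=0$, we also have $\sum_{k=0}^TD_k\le TD_\infty$. Dividing by $\eta T/2$ gives (14).

Under Assumption 3, $\frac\eta2\mathbb E\|\nabla f(\bar x_k)\|^2\ge\eta\nu(\mathbb Ef(\bar x_k)-f^*)$, so (13) gives (15). Iterating (15) gives (16), because $\sum_{t\ge0}(1-\kappa_0)^t=1/\kappa_0$ and

$$\sum_{t<k}(1-\kappa_0)^{k-1-t}\bar q^{2t}\le\sum_{t<k}(1-\kappa)^{k-1-t}\bar q^{2t}\le\frac{(1-\kappa)^k}{1-\kappa-\bar q^2}.\qquad∎$$

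## Appendix D: The Proofs of Corollaries 1 and 2

By (17), $\gamma\le\zeta\varphi_1$ and $\eta=\zeta\rho\mu/L_f$. So the last condition in (18) implies (9). Take $\beta$ and $\omega$ at the left ends of their intervals, and take $c=1/(4\gamma)$. This $c$ is admissible, since (18) gives

$$\frac{4\eta L_f^2}{n\mu^2}=\frac{4\zeta L_f}{n\gamma}\le\frac1{4\gamma}\le\frac{L_f}{8n\zeta\rho^2\gamma}=\frac1{8n\eta}.$$

Again by (18),

$$\frac{c\mu^2}{2\eta}=\frac{L_f}{8\zeta}\ge1,\qquad c\beta=8\zeta\rho r_0\le\min\Big\{\frac12,\frac{L_f}n\Big\},\qquad\omega=\frac{4\zeta^2\rho^2}{L_f^2}\le\min\Big\{1,\frac{\zeta\rho^2}{nL_f}\Big\}.$$

Moreover, $c\|\mathbf z\|_{\mathbf A}^2\le\frac12\|\mathbf{Kz}\|^2$ by (5), and

$$\mathbb E\|\mathbf z_k^a-\mathbf z_k^c\|^2=\mathbb E\|\mathbf z_k-\mathbf z_k^c\|^2+\mathbb E\|\xi_{z,k}\|^2.\tag{26}$$

Hence $U_0\le V_0$ term by term, and $b\le nd/\gamma+dL_f\le b_1$ by (19). Corollary 1 now follows from (14) and (8).

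If $2\nu\zeta\le L_f$, then $\eta\nu\le\mu/2$. Thus $\kappa_0\ge\eta\nu/2$ and $\eta D_\infty/\kappa_0\le R$. With the weights above, (16) gives the first bound of Corollary 2.

For the second bound, take all three weights at the right ends of their intervals. Then $\beta\ge\mu$, and (18) gives

$$c\beta\ge c\mu\ge\frac{L_f}{8n\zeta}\ge\max\Big\{1,\frac{L_f}n\Big\},\qquad c\beta\omega\ge c\mu\omega\ge\frac1{64n\zeta L_f}\ge\frac\zeta{nL_f}.$$

By (5) and (26), $V_k\le U_k+\mathcal O(\bar q^{2k})$. Since $\bar q^2<1-\kappa$, the bound follows from (16). ∎
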